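# STRICTLY CONCAVE PARAMETRIC PROGRAMMING: AN EXPONENTIAL LOWER BOUND WHEN EACH TRIAL REPORTS ONE WORST-CASE ALARM

Claude

*Autonomous unpublished manuscript*

At a point with $k$ degenerate constraints, Geoffrion's parametric procedure finds the next active set by trial and error among $2^k$ candidates. Suppose that a failed trial reveals only the index of one violated sign condition, chosen adversarially. We show that every rule for selecting the trials then needs $\Omega(2^{k/2})$ of them in the worst case. This holds for randomized rules with unlimited memory, and for a spherical quadratic objective with linear constraints. For linear programs over combinatorial $n$-cubes, with trials made at vertices, we show that enumerating all $2^n$ vertices is optimal even if the reported index is that of the most negative multiplier.

## 1. Introduction

Geoffrion [8] studies the parametric program

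$$(P\alpha)\qquad \text{Maximize}\quad \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g_i(x)\ge 0,\quad i=1,\dots,m,$$

for $0\le\alpha\le1$. His procedure holds a set of constraints at equality while $\alpha$ increases. When this set ceases to give the optimum, other sets are tried. An unsuccessful trial violates some sign conditions, called *alarms*. Theorem 4 of [8] says that at least one alarm names a constraint on which the trial set is wrong, and this is the basis of two rules for ordering the trials.

Both rules draw on the whole list of alarms. Yet one alarm is enough to reject a trial, and an implementation may stop at the first violation it finds or overlook small ones. We ask whether some rule can improve substantially on enumeration when it is guaranteed only one alarm per trial.

Theorem 1 shows that no such rule can do better than the square root of the cost of enumeration, up to a constant factor. The examples belong to the simplest class considered in [8], the projection of a moving point onto a polyhedron. Theorem 2 shows that, for linear objectives and trials at vertices, nothing at all is saved even when the largest alarm is the one reported.

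### 1.1 *Informal Review*

For a set $S$ of constraints, let $(x^S(\alpha),u^S(\alpha))$ solve

$$(=S)\alpha\qquad \nabla[\alpha f_1+(1-\alpha)f_2]+\sum_i u_i\nabla g_i=0,\qquad g_i=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S).$$

An index $i$ is an alarm of $S$ if $i\notin S$ and $g_i(x^S(\alpha))<0$, or if $i\in S$ and $u_i^S(\alpha)<0$. A set without alarms is *valid*. A constraint is *degenerate* if it is binding at the optimum and has multiplier zero.

At a *point of change* $\alpha'$, the set $S^0$ used to the left of $\alpha'$ must be replaced. Step 3 of the procedure looks for a set that is valid just to the right of $\alpha'$. The candidates differ from $S^0$ only in degenerate constraints.

Conditions 1–4 of [8] require, respectively, analytic functions and concave constraints, a nonempty bounded feasible region, negative definite Hessians of $f_1$ and $f_2$, and independent gradients of the binding constraints along the optimal path.

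Section 2 discusses earlier work and proves the main bound. Section 3 displays the smallest example. Section 4 treats several alarms per trial and linear objectives.

## 2. A Limit to the Improvement of Step 3

We first fix what a rule may do. A *one-alarm rule* is given the indices of the degenerate constraints, the set $S^0$, and all alarms of $S^0$. It may then try any candidates in any order. After each trial it is told either that the set is valid to the right of $\alpha'$, or the index of one alarm. It finishes when it tries a valid set. The rule may use randomization and unlimited memory and computation, and it may know the family from which the problem is drawn. It does not see the numerical data of the particular problem.

The closest earlier work is that of Bei, Chen and Zhang [3]. They propose points for an unknown system of $m$ linear inequalities in $n$ variables and receive the index of one violated inequality. For a worst-case index they prove a lower bound of $\Omega(m^{\lfloor n/2\rfloor})$ trials. They attribute the difficulty to the possibility that no solution exists, and they give an efficient method when $m\le n$. In our examples a unique valid set always exists, the degenerate constraints are independent, and the trials are active sets.

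For strictly concave quadratic programs, the table of all alarms is a unique sink orientation of a cube [11, 12], of the kind called a D-cube [6]. Exponential bounds are known for particular rules. For example, Morris [10] treats the rule that heeds a random alarm, on complementarity problems with nonsymmetric matrices. For arbitrary rules that see all alarms, Baligács, Disser and Mosis [2] prove a bound of $k^{\Omega(\log k)}$, but their orientations are not guaranteed to come from a linear or quadratic program. The same limitation of earlier bounds is discussed in [13]. Our trials reveal less than theirs, while our bound is exponential and holds for actual quadratic programs. We know of no earlier superpolynomial bound for all rules in this setting.

The plan is to construct exponentially many problems that give the same answer to every unsuccessful trial. Counting arguments of this kind are standard [1, 3]. The work lies in obtaining the common answers from symmetric positive definite matrices.

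### 2.1 *The Reported Alarm*

Let $M$ be a symmetric positive definite matrix and $q$ a vector. The alarms of $S$ *for the system* $(M,q)$ are the indices $i$ with $g_i<0$ or $u_i<0$ in the solution of

$$g=q+Mu,\qquad g_i=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S).\tag{1}$$

We use the index set $I=\{0,a_1,b_1,\dots,a_n,b_n\}$, with $n\ge1$. Call the pair $\{a_j,b_j\}$ *empty*, *split* or *full* in a set according as the set contains none, one or both of its members. Define

$$\delta(S)=\begin{cases}
b_j&\text{if }0\notin S\text{ and }j\text{ is the first split pair},\\
0&\text{if }0\notin S\text{ and no pair is split},\\
a_j&\text{if }0\in S\text{ and }j\text{ is the last pair that is not split},\\
0&\text{if }0\in S\text{ and every pair is split}.
\end{cases}$$

For $t\in\{0,1\}^n$, let $T_t$ be the union of the pairs with $t_j=1$. Taking the symmetric difference with $T_t$ changes neither the membership of $0$ nor which pairs are split. Hence

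$$\delta(S\triangle T_t)=\delta(S).\tag{2}$$

We shall make $T_t$ valid while keeping $\delta(S)$ an alarm of every other set $S$.

### 2.2 *Three Lemmas*

The first lemma is the usual principal pivot. It lets us describe a trial by its difference from the valid set.

**Lemma 1.1:** Let $T\subset I$. Put $\sigma_i=-1$ for $i\in T$ and $\sigma_i=1$ otherwise. Suppose that $N_{li}=\sigma_i\sigma_lN_{il}$ for all $i,l$, and that $z^{\mathsf T}Nz>0$ for $z\ne0$. Then for every vector $p$ there is a system $(M,q)$, with $M$ symmetric positive definite, in which the alarms of each $S$ are the indices with $z_i<0$ or $w_i<0$ in the solution of

$$w=p+Nz,\qquad w_i=0\ \ (i\in Z),\qquad z_i=0\ \ (i\notin Z),\qquad Z=S\triangle T.\tag{3}$$

*Proof:* Let $U=I-T$. In blocks indexed by $T$ and $U$,

$$N=\begin{pmatrix}P&-Q^{\mathsf T}\\ Q&R\end{pmatrix},$$

where $P$ and $R$ are symmetric positive definite. Put $z=(g_T,u_U)$ and $w=(u_T,g_U)$. Solving $w=p+Nz$ for $g$ gives $g=q+Mu$ for some $q$, with

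$$M=\begin{pmatrix}P^{-1}&P^{-1}Q^{\mathsf T}\\ QP^{-1}&R+QP^{-1}Q^{\mathsf T}\end{pmatrix}.$$

This matrix is symmetric. It is positive definite because $P^{-1}$ and its Schur complement $R$ are. The zero conditions of (3) become those of (1). ∎

The second lemma contains the construction.

**Lemma 1.2:** For each $t\in\{0,1\}^n$ there is a system $(M,q)$ on $I$, with $M$ symmetric positive definite, in which $T_t$ has no alarm and $\delta(S)$ is an alarm of every $S\ne T_t$.

*Proof:* By (2) and Lemma 1.1 with $T=T_t$, it suffices to construct a system (3) in which $Z=\emptyset$ has no alarm and every other $Z$ has the alarm $\delta(Z)$. The signs of Lemma 1.1 are constant on pairs. We write them as $\sigma_0=1$ and $\sigma_j=(-1)^{t_j}$.

*The system.* Let $\theta>0$ be small, and put $\varepsilon=\theta^{n+1}$ and $\Gamma=4n+2$. Introduce

$$y_0=z_0,\qquad y_j=z_{a_j}+z_{b_j},\qquad s_j=z_{b_j}-z_{a_j},\qquad H=\varepsilon(s_1+\dots+s_n).$$

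We define $w$ by

$$w_0=W_0,\qquad w_{a_j}=\theta^j(W_j-V_j),\qquad w_{b_j}=\theta^j(W_j+V_j),\tag{4}$$

where, apart from small corrections given below,

$$\begin{aligned}
W_0&=1+y_0-6H,\\
W_j&=y_1+\dots+y_j+\Gamma(1+y_0)+j\,(6H-y_0-4),\\
V_j&=-1+\varepsilon s_j\qquad\qquad(j=1,\dots,n).
\end{aligned}\tag{5}$$

The first two lines have the form $W_i=\text{constant}+\sum_{l\le i}L_{il}y_l+r_iH$, with $L_{ii}=1$ and with $L$ and $r$ independent of $\theta$. The corrections are to add

$$\sum_{l>i}\sigma_i\sigma_l\,\theta^{l-i}L_{li}\,y_l\ \ \text{to }W_i,\qquad\qquad \varepsilon\sum_{i=0}^n\sigma_i\sigma_j\,\theta^{i-j}r_i\,y_i\ \ \text{to }V_j.\tag{6}$$

Every coefficient in (6) is $O(\theta)$. (Geometrically decreasing weights are a familiar way to make a quadratic program imitate a triangular computation; see, for example, [5].)

*The hypotheses of Lemma 1.1.* Let $N'$ be the coefficient matrix of the functions $(\theta^iW_i,\theta^jV_j)$ with respect to the variables $(y_i,s_j)$. By (6), entries of $N'$ in transposed positions differ by the product of the corresponding signs $\sigma$.

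The diagonal entries of $N'$ are $\theta^i$ and $\varepsilon\theta^j$. Divide each row and column by the square root of its diagonal entry. An entry joining $y_i$ and $y_l$, with $l>i$, then has modulus $\theta^{(l-i)/2}|L_{li}|$. An entry joining $y_i$ and $s_j$ has modulus $\theta^{(n+1+i-j)/2}|r_i|$. The other off-diagonal entries are zero. The scaled matrix therefore tends to the identity as $\theta\to0$, and the quadratic form of $N'$ is positive definite for small $\theta$.

Write $(y,s)=Cz$. Then (4) gives $N=C^{\mathsf T}N'C$. The matrix $C$ is invertible and mixes only indices with the same sign $\sigma$, so $N$ inherits both properties.

*The limit of a trial.* Fix $Z$, and let $h$ be its number of full pairs. If $0\notin Z$, the trial imposes $y_0=0$. If $0\in Z$, it imposes $W_0=0$. For pair $j$ it imposes the following.

| $Z\cap\{a_j,b_j\}$ | Equations |
|---|---|
| $\emptyset$ | $y_j=s_j=0$ |
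| $\{a_j\}$ | $s_j=-y_j,\quad W_j=V_j$ |
| $\{b_j\}$ | $s_j=y_j,\quad W_j=-V_j$ |
| $\{a_j,b_j\}$ | $W_j=V_j=0$ |

Eliminate $s_j$ for the pairs that are not full. Take as unknowns the $y_i$ and, for each full pair, the product $\varepsilon s_j$. The coefficients of the resulting square system converge as $\theta\to0$, and the corrections (6) disappear.

In the limiting system, $\varepsilon s_j=1$ for full pairs, $V_j=-1$ for the other pairs, and $H=h$. Next, $y_0=0$ if $0\notin Z$, and $y_0=6h-1$ if $0\in Z$. For a nonempty pair,

$$W_j=-1,\ 1,\ 0\quad\text{according as}\quad Z\cap\{a_j,b_j\}=\{a_j\},\ \{b_j\},\ \{a_j,b_j\}.\tag{7}$$

These equations determine $y_1,\dots,y_n$ in succession. The limiting system is thus nonsingular, and the solutions converge to its solution. There are finitely many sets $Z$, so it suffices to verify the required signs strictly in the limit, omitting the positive factors $\theta^j$ in (4).

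Put $\kappa=6h-y_0-4$ and $D_j=W_j-y_j$. Since $y_l=0$ for an empty pair, (5) gives

$$D_j=\begin{cases}\Gamma(1+y_0)+j\kappa&\text{if all pairs before }j\text{ are empty},\\ W_i+(j-i)\kappa&\text{if }i\text{ is the last nonempty pair before }j.\end{cases}\tag{8}$$

*Trials with $0\notin Z$.* Here $y_0=0$ and $\kappa=6h-4$.

(a) Suppose $Z=\emptyset$. Then $W_0=1$ and $W_j=\Gamma-4j\ge2$, so $W_j\pm V_j\ge1$. There is no alarm.

(b) Suppose $Z\neq\emptyset$ and no pair is split. Then $h\ge1$, so $W_0=1-6h<0$ and $0$ is an alarm.

(c) Suppose $j$ is the first split pair and $a_j\in Z$. Then $W_j+V_j=-2$, so $b_j$ is an alarm.

(d) Suppose $j$ is the first split pair and $b_j\in Z$. Then $z_{b_j}=y_j=1-D_j$. In the first case of (8), $D_j\ge\Gamma-4j\ge2$. In the second case, pair $i$ is full, so $W_i=0$ and $\kappa\ge2$, and again $D_j\ge2$. Thus $z_{b_j}\le-1$, and $b_j$ is an alarm.

*Trials with $0\in Z$.* Here $y_0=6h-1$, so $\kappa=-3$ whatever the value of $h$.

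(e) Suppose every pair is split. Then $h=0$ and $z_0=-1$, so $0$ is an alarm.

(f) Suppose the last unsplit pair $j$ is full. As $\theta\to0$, $y_j$ stays bounded and $s_j\to+\infty$. Hence $z_{a_j}=(y_j-s_j)/2\to-\infty$, and $a_j$ is an alarm.

(g) Suppose the last unsplit pair $j$ is empty. Then $W_j-V_j=D_j+1$. In the second case of (8), (7) gives $D_j\le1-3=-2$. In the first case, all earlier pairs are empty and all later pairs are split. Hence $h=0$, $y_0=-1$, and $D_j=-3j$. In both cases $W_j-V_j\le-1$, so $a_j$ is an alarm.

These cases exhaust all sets $Z$, and in (b)–(g) the alarm found is $\delta(Z)$. ∎

The rule is told $S^0$, so this set must not disclose $t$. The third lemma arranges this.

**Lemma 1.3:** Any symmetric positive definite system $(M,q)$ can be extended by one index $*$, preserving symmetry and positive definiteness, so that:

(i) sets not containing $*$ have exactly their former alarms;

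(ii) $*$ is an alarm of every set containing it;

(iii) every index is an alarm of $\{*\}$.

*Proof:* Let $\mathbf 1$ be the vector of ones, and take

$$M'=\begin{pmatrix}M&q+\mathbf 1\\ (q+\mathbf 1)^{\mathsf T}&\Lambda\end{pmatrix},\qquad q'=\begin{pmatrix}q\\ \Lambda\end{pmatrix}.$$

For large $\Lambda$, $M'$ is positive definite, and $g_*^S=\Lambda+(q+\mathbf 1)^{\mathsf T}u^S>0$ for every $S$ not containing $*$. This proves (i). The multiplier of $*$ in the trial $S\cup\{*\}$ is $-g_*^S$ divided by a positive Schur complement, which proves (ii). In the trial $\{*\}$ we have $u_*=-1$ and $g_i=-1$ for every other $i$, which proves (iii). ∎

### 2.3 *A Theorem*

**Theorem 1:** Let $k\ge4$ and $n=\lfloor k/2\rfloor-1$. There are $2^n$ problems $(P\alpha)$ satisfying Conditions 1–4, each with $k$ variables, $k+1$ linear constraints, and objectives of the form

$$f_1(x)=-\tfrac12\|x-c\|^2,\qquad f_2(x)=-\tfrac12\|x+c\|^2,$$

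with the following properties.

(i) Each has a single point of change, $\alpha'=1/2$. The $k$ degenerate indices, the set $S^0$, and the alarms of $S^0$ are the same in all the problems.

(ii) Each has exactly one valid set to the right of $\alpha'$, and these $2^n$ sets are distinct.

(iii) There is a single function $\delta$ such that, in every problem, $\delta(S)$ is an alarm of every candidate $S$ other than the valid one.

Consequently, if the reported alarm is $\delta(S)$, every deterministic one-alarm rule makes at least $2^n$ trials on one of these problems. Every randomized one-alarm rule makes at least $(2^n+1)/2$ trials in expectation on one of them.

*Proof:* For each $t$, take the system of Lemma 1.2 and apply Lemma 1.3 once or twice to reach $k$ indices. At each application, extend $\delta$ by reporting the new index whenever it belongs to $S$. Let $S^0$ consist of the last index added. In the resulting system $(M,q)$, the set $T_t$ has no alarm, every other $S$ has the alarm $\delta(S)$, and $S^0$ has all $k$ alarms.

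Factor $M=AA^{\mathsf T}$ with $A$ square, and put $c=A^{-1}q$. Take the constraints $g_i(x)=(Ax)_i\ge0$ together with $K-\sum_i(Ax)_i\ge0$, where $K>0$. The feasible region is a simplex. For $S$ among the first $k$ constraints, $(=S)\alpha$ gives

$$x=(2\alpha-1)c+A^{\mathsf T}u,\qquad g=(2\alpha-1)q+Mu.$$

Thus $(g,u)$ is $2\alpha-1$ times the solution of (1). Choose $K$ so large that the last constraint is slack at all these points $x^S(\alpha)$, $0\le\alpha\le1$.

At $\alpha=1/2$ the optimum is $x=0$ with $u=0$, so the first $k$ constraints are degenerate. For $\alpha>1/2$ the alarms are those of $(M,q)$. For $\alpha<1/2$ all signs are reversed, so $S^0$ is valid with strict inequalities and is the only valid set. Conditions 1–3 are immediate, and Condition 4 holds because $A$ is nonsingular. This proves (i)–(iii).

Now fix a deterministic rule. Let $S_1,S_2,\dots$ be the trials it makes if every trial $S$ is answered by $\delta(S)$. On problem $t$, the rule follows this same sequence until $T_t$ first appears. The $2^n$ sets $T_t$ first appear at distinct positions, counting a set that never appears as having position $\infty$. The largest position is therefore at least $2^n$, and the average is at least $(2^n+1)/2$. For a randomized rule, the bound on the average holds for every outcome of the random choices. It therefore holds in expectation for some $t$. ∎

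Enumeration takes at most $2^k$ trials, so the best possible worst-case number of trials for a one-alarm rule is $2^{\Theta(k)}$.

The choice of alarm requires no knowledge of the problem or of earlier trials. A routine that inspects the sign conditions one at a time, starts with $\delta(S)$, and stops at the first violation gives exactly these answers. The theorem does not cover rules that see all alarms or a uniformly random one, or methods that read the numerical data.

## 3. An Example

Table 1 gives the two systems of Lemma 1.2 for $n=1$ and small $\theta$, with subscripts omitted. The entries follow from (4), (5) and (7) with $\Gamma=6$.

TABLE 1

| Trial set $S$ | $\delta(S)$ | All alarms, $t=0$ | All alarms, $t=1$ |
|---|---|---|---|
| $\emptyset$ | $0$ | None | $0,a$ |
| $\{0\}$ | $a$ | $0,a,b$ | $a$ |
| $\{0,a\}$ | $0$ | $0,b$ | $0$ |
| $\{a\}$ | $b$ | $a,b$ | $b$ |
| $\{a,b\}$ | $0$ | $0,a$ | None |
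| $\{0,a,b\}$ | $a$ | $a$ | $0,a,b$ |
| $\{0,b\}$ | $0$ | $0$ | $0,b$ |
| $\{b\}$ | $b$ | $b$ | $a,b$ |

Heeding $\delta(S)$ leads from each row to the next, and from the last row to the first. Each problem interrupts this cycle at its own valid set and nowhere else.

For every $n$, the difficulty is due entirely to the unreported alarms. Consider the trial $S=\{0,a_1,\dots,a_n\}$. All pairs of $Z=S\triangle T_t$ are split, so (8) gives $D_j\le-2$ for every $j$. If $t_j=0$, then $W_j+V_j=-2$ and $b_j$ is an alarm. If $t_j=1$, then $z_{b_j}=1-D_j>0$ and $b_j$ is not an alarm. The full list of alarms of this one trial therefore identifies $t$. On this family, two trials suffice when all alarms are reported, and $2^n$ are needed in the worst case when only $\delta(S)$ is.

## 4. Some Extensions

### 4.1 *Several Alarms per Trial*

Suppose that each trial must report $r$ distinct alarms, or all of them if there are fewer than $r$.

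**Corollary 1.1:** Let $k\ge4r$. There are problems of the form used in Theorem 1, with $k$ degenerate constraints, and a choice of reported alarms, such that every randomized rule makes at least $2^{\lfloor k/(2r)\rfloor}/(4r)$ trials in expectation on one of them. This is superpolynomial whenever $r=o(k/\log k)$.

*Proof:* Put $n=\lfloor k/(2r)\rfloor-1$. For each $t$, take $r$ copies of the system of Lemma 1.2. Apply Lemma 1.3 at least once to each copy, so that there are $k$ indices in all. Form the block diagonal system and realize it as in Theorem 1. The set $S^0$ and its alarms do not depend on $t$.

If no block of a trial set equals $T_t$, report the value of $\delta$ in each block. Otherwise report any permissible list. A single trial has a block equal to $T_t$ for at most $r$ values of $t$. By the argument of Theorem 1, for uniformly random $t$ the probability of finishing within $J$ trials is at most $rJ/2^n$. The expected number of trials is therefore at least

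$$\sum_{J\ge0}\max(0,\,1-rJ/2^n)\ge 2^n/(2r).\qquad ∎$$

### 4.2 *Linear $f_i$ and the Largest Alarm*

We do not know whether Theorem 1 remains true when the largest alarm is reported, or whether its exponent $k/2$ can be raised to $k$. The analogous questions for linear objectives, with trials at vertices, can be answered completely.

Take $f_2=0$ and $f_1$ linear, so that Condition 3 is dropped. Every vertex of the feasible region is optimal at $\alpha=0$, and the task is to find one that is optimal for $\alpha>0$. The alarms at a vertex are its negative multipliers.

The construction uses a cube of Klee–Minty type [9] whose vertices all appear in a plane projection, as in [7], and the usual conversion of a linear fractional program to a linear one [4]. The additional ingredient is a scaling of the constraints that makes the largest alarm uninformative.

**Theorem 2:** Let $n\ge1$ and $0<\eta<1$. There are $2^n$ linear programs in $n$ variables and $2n$ constraints, whose feasible regions are combinatorial cubes with a common labelling of the facets, such that:

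(i) each vertex is the unique optimum of exactly one program;

(ii) at each vertex, the most negative multiplier has the same index in all programs for which that vertex is not optimal;

(iii) every other negative multiplier there is less than $\eta$ times as large in modulus.

Consequently, a rule that tries vertices, and learns only whether the vertex is optimal and which multiplier is most negative, needs $2^n$ trials in the worst case. A randomized rule needs $(2^n+1)/2$ in expectation. Enumeration, in fixed or random order respectively, attains these bounds.

*Proof:* *The cube.* Take $\beta>10/\eta$ and $R_j=\beta^{2j}$. With $x_0=0$, let $P$ be defined by

$$|x_j|\le R_j-x_{j-1},\qquad j=1,\dots,n.$$

By induction, $R_j/2\le R_j-x_{j-1}\le2R_j$ on $P$. Hence $P$ is a combinatorial cube, and a vertex is specified by choosing a sign in $x_j=\pm(R_j-x_{j-1})$ at each *level* $j$. Order the vertices from left to right by $\xi=x_n$.

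A *$j$-block* consists of the vertices with prescribed signs above level $j$. On it, $\xi=\text{constant}\pm x_j$. Thus a $j$-block consists of a left and a right $(j-1)$-block, which are mirror images. The edges of level $j$ join mirror-image vertices. Along such an edge, the released constraint acquires slack equal to the modulus of the change in $\xi$.

Write $v^j$ for the neighbor of $v$ at level $j$, and call that edge *forward* if $v^j$ is to the right of $v$. Let $i(v)$ be the lowest level of a forward edge at $v$. Then $v$ is the rightmost vertex of its $(i(v)-1)$-block, so this edge leads to the next vertex in the order. The last vertex has no forward edge. For it, put $i(v)=n$; this edge leads to the first vertex.

*The programs.* Fix a vertex $v^*$, and put $\tau=\xi(v^*)+1/2$. Let $\ell(v)$ be the highest level at which the signs of $v$ and $v^*$ differ, with $\ell(v^*)=0$. The bounds above give

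$$\tfrac12\beta^{2\ell(v)}\le|\xi(v)-\tau|\le5\beta^{2\ell(v)}.\tag{9}$$

At a vertex, $x_j^2-x_{j-1}^2=R_j^2-2R_jx_{j-1}$. Therefore the affine function

$$d(x)=\sum_{j=1}^n(R_j^2-2R_jx_{j-1})-2\tau x_n+\tau^2$$

equals $(\xi-\tau)^2$ at each vertex, and so is positive on $P$. Since $0\in P$, the map $x\mapsto x/d(x)$ is a nonsingular projective transformation, and it takes $P$ to a combinatorial cube. Any affine function of $x$, divided by $d(x)$, is affine in the new variables.

The objective to be maximized is $(\tau-x_n)/d(x)$. Its value at a vertex is $1/(\tau-\xi)$, so $v^*$ is the unique optimum.

Call level $j$ *early* if $v^*$ lies in the left half of its $j$-block, and let $e(j)$ be the number of early levels below $j$. Write each constraint of level $j$ as

$$\frac{\text{its slack in }P}{\omega\,d(x)}\ge0,\qquad \omega=\beta^{-j-2ne}.$$

Here $e=e(j)$ for the constraint binding at $v^*$, and $e=e(j+1)$ for the opposite one.

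*The multipliers.* Fix $v\ne v^*$, and write $\ell=\ell(v)$ and $i=i(v)$. Let $u_j$, $\omega_j$ and $e_j$ belong to the constraint of level $j$ binding at $v$. Note that $e_j$ is nondecreasing in $j$. Dividing the change in the objective along an edge by the change in the released constraint gives

$$-u_j=\omega_j\,\operatorname{sgn}\bigl(\xi(v^j)-\xi(v)\bigr)\,\frac{\tau-\xi(v^j)}{\tau-\xi(v)}.$$

The alarms are thus the forward edges that do not cross $\tau$ and the backward edges that do. In particular, $i$ is an alarm. By (9), $|u_j|\,|\tau-\xi(v)|$ lies between $\beta^{E_j}/2$ and $5\beta^{E_j}$, where

$$E_j=2\ell(v^j)-j-2ne_j.$$

We show that $E_j\le E_i-1$ for every other alarm $j$.

(a) Suppose $v$ is to the left of $\tau$. All its alarms are forward edges, and forward edges above level $\ell$ cross $\tau$. Hence $i<j\le\ell$. Then $\ell(v^i)=\ell\ge\ell(v^j)$, and the claim follows.

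In the remaining cases $v$ is to the right of $\tau$. Then level $\ell$ is early, the edge of level $\ell$ is backward, and lower edges do not cross $\tau$. Moreover, $e_j\le e(\ell)$ for $j<\ell$, and $e_j\ge e(\ell)+1$ for $j\ge\ell$.

(b) Suppose $i<\ell$. Any other alarm has $j>i$. If $j<\ell$, argue as in (a). If $j\ge\ell$, then $e_j\ge e_i+1$, which offsets the increase of at most $2n$ in the term $2\ell(v^j)$.

(c) Suppose $i\ge\ell$. Then all alarms have level at least $\ell$. If $\ell=n$, there is only one. Otherwise, for $j>\ell$ we have $\ell(v^j)=j$ and $e_j=e(j)$, and edge $j$ is forward exactly when level $j$ is early. Thus $i$ is the first early level above $\ell$, or $n$ if there is none. For $\ell\le j\le i$ we have $e_j=e(\ell)+1$, and so

$$E_j\le j-2n\,(e(\ell)+1),$$

with equality at $j=i$. For $j>i$ we have $e_j\ge e(\ell)+2$, which gives $E_j\le-n-2n(e(\ell)+1)\le E_i-1$.

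In every case $|u_j|\le(10/\beta)|u_i|<\eta|u_i|$. Since $i(v)$ does not depend on $v^*$, this proves (i)–(iii). The bounds on trials follow by the counting argument of Theorem 1. ∎

By (iii), the same bounds hold if each trial reports the indices of all alarms that are at least $\eta$ times as large as the largest.
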